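# Limits of Inference for the Number of Topics in the Latent Dirichlet Allocation Model via Simulation of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Doss (2019) estimate the posterior distribution of the number of topics in Latent Dirichlet Allocation by an algorithm built on the collapsed Gibbs sampler. They prove a Doeblin condition for the sampler, and convergence without rates for the algorithm. We examine how far these results can be improved. For fixed hyperparameters and a fixed number of topics, at least two, the best constant in their Doeblin condition that is valid for all corpora of $N$ words is $\exp(-N\log\log N+O(N))$. Our main result is that even rapid mixing would not suffice. Fix any rational hyperparameters, and any prior whose support is finite and contains $2$ and some other value. We turn a zero-field Ising model with logarithmically bounded interactions into a corpus. On this corpus the two-topic posterior has the Poincaré constant of the Ising model up to polynomial factors, the samplers for all other values in the support mix rapidly, and a Bayes factor encodes the partition function. Under the SXDH assumption of cryptography, we deduce that no polynomial-time algorithm approximates the posterior of the number of topics, even when all of the samplers mix in polynomial time from every starting point. The corpora are artificial and use only part of their vocabulary.

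*Key words and phrases:* Bayes factor, collapsed Gibbs sampler, computational hardness, Doeblin condition, Poincaré inequality, topic modelling.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains a collection of documents by a few topics, each of which is a distribution on a vocabulary. The right number of topics is seldom known, and the Bayesian response is to compute its posterior distribution. This paper is about the cost of that computation.

The vocabulary has $V$ *terms*, not all of which need occur. The corpus $\boldsymbol w$ consists of documents of lengths $n_1,\dots,n_D$, and we call its $N=\sum_d n_d$ positions *tokens*. With $t$ topics and hyperparameters $\alpha,\eta>0$, the model makes the following independent draws.

1. Topics $\beta_1,\dots,\beta_t$ come from $\mathrm{Dir}_V(\eta,\dots,\eta)$.
2. Each document $d$ receives proportions $\theta_d$ from $\mathrm{Dir}_t(\alpha,\dots,\alpha)$.
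3. Each token of document $d$ receives a label $j$ from $\theta_d$, and then a term from $\beta_j$.

Let $\boldsymbol z$ be the vector of labels, $\nu^{(t)}_{\boldsymbol z|\boldsymbol w}$ its posterior distribution, and $m_{\boldsymbol w}(t)$ the marginal likelihood. A prior $\nu_T$ on the number of topics, with support $\mathcal T$, gives the posterior $\nu_{T|\boldsymbol w}(t)\propto\nu_T(t)m_{\boldsymbol w}(t)$. We always take $\mathcal T$ to be finite.

For fixed $t$, the usual way to sample $\boldsymbol z$ is the collapsed Gibbs sampler (CGS) of Griffiths and Steyvers (2004). Let $g_t$ be the transition function of one sweep. Chen and Doss (2019) use a run $\boldsymbol z_0,\dots,\boldsymbol z_m$ of the CGS to form

$$\frac1m\sum_{l=1}^m\frac{\nu_{T,\boldsymbol z|\boldsymbol w}(t,\boldsymbol z_l)}{g_t(\boldsymbol z_{l-1},\boldsymbol z_l)},\tag{1.1}$$

which is unbiased for $\nu_{T|\boldsymbol w}(t)$. This estimate drives a pseudo-marginal Metropolis–Hastings (PMMH) algorithm in the sense of Andrieu and Roberts (2009). They prove a Doeblin condition for $g_t$ with a constant of size at most $\exp(-N\log N+O(N))$, which they expect can be improved. They also prove that the PMMH algorithm converges from every starting point, but give no rate. They attribute the accuracy of (1.1) to fast mixing of the CGS.

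This raises two questions. The first is how large the Doeblin constant can be made. The worst-case answer turns out to be $\exp(-N\log\log N+O(N))$.

The second question is more basic. On corpora for which the CGS does mix rapidly for every $t\in\mathcal T$, can the convergence theorem be given a polynomial rate? We show that under SXDH, a standard assumption in cryptography, it cannot, and that no other algorithm can have such a rate. This holds for all rational $\alpha$ and $\eta$ and every prior whose finite support contains $2$ and another value. For example, take $\alpha=0.1$, $\eta=0.5$ and the uniform prior on $\{2,\dots,100\}$, as in the simulations of Chen and Doss. We construct corpora on which all 99 samplers mix in polynomial time and the posterior is nearly a point mass at $2$ or at $3$, yet no efficient algorithm can tell which.

The main step is an unconditional theorem that embeds Ising models in LDA while preserving both their dynamics and their partition functions. The interactions are carried by chains of two-word documents. The chains are tuned so that they transmit the Ising couplings when there are two topics and have negligible effect when there are more.

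Earlier work on the CGS includes the examples of polynomial and of exponential mixing of Jonasson (2017a,b). Sontag and Roy (2011) proved hardness results for inference with given topics. Arora et al. (2012) proved that maximum likelihood with two topics is NP-hard, by a reduction from minimum bisection. Our construction shares with theirs the use of local attraction against global balance, but their reduction does not control the dynamics. For self-reducible problems, sampling does yield normalizing constants (Jerrum et al. 1986), though this requires samplers for many related instances. Aaronson et al. (2020) show that samples and membership tests do not suffice for counting in a black-box model. Static simulations of one spin model by another appear in De las Cuevas and Cubitt (2016). The sources of our technical devices are given where they are used.

Section 2 determines the Doeblin constant. Section 3 proves the simulation theorem, and Section 4 derives the hardness result. Section 5 discusses its scope. Theorem 1 and Lemmas 1–4 and 6 are proved in the Appendix.

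# 2 The Collapsed Gibbs Sampler: Description and the Best Doeblin Constant

Write $(c)_k=c(c+1)\cdots(c+k-1)$. For a set $I$ of tokens, of which $k_j$ have label $j$, let

$$\phi(I)=\frac{\prod_j(\alpha)_{k_j}}{(t\alpha)_{|I|}},\qquad \psi_c(I)=\frac{\prod_j(c)_{k_j}}{(c)_{|I|}}.$$

Thus $\phi$ is the law of a Pólya urn. The joint probability of $(\boldsymbol w,\boldsymbol z)$, divided by $m_{\boldsymbol w}(1)$, is

$$\pi_t(\boldsymbol z)=\frac{\prod_d\phi(\text{document }d)\ \prod_v\psi_\eta(\text{tokens of term }v)}{\psi_{V\eta}(\text{all tokens})}.\tag{2.1}$$

So $\pi_t$ is proportional to $\nu^{(t)}_{\boldsymbol z|\boldsymbol w}$ and has total mass $m_{\boldsymbol w}(t)/m_{\boldsymbol w}(1)$. Since $\psi_c$ increases with $c$ and multinomial coefficients are at most $t^{|I|}$,

$$\big(\min\{c,1\}/t\big)^{|I|}\le\psi_c(I)\le1,\qquad t^{-|I|}\psi_\alpha(I)\le\phi(I)\le1.\tag{2.2}$$

A sweep of the CGS visits the tokens in order. A token of term $v$ in document $d$ receives label $j$ with probability proportional to

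$$\frac{n_{dj}+\alpha}{n_d-1+t\alpha}\cdot\frac{m_{jv}+\eta}{m_j+V\eta}.\tag{2.3}$$

Here $n_{dj}$, $m_{jv}$ and $m_j$ count the *other* tokens with label $j$ in document $d$, of term $v$, and in the corpus. Theorem 1 of Chen and Doss (2019) bounds $g_t(\boldsymbol z,\cdot)$ below by a constant times the uniform distribution. The largest such constant is

$$c_t^*(\boldsymbol w)=t^N\min_{\boldsymbol z,\boldsymbol z'}g_t(\boldsymbol z,\boldsymbol z').$$

Throughout, $C$ denotes a constant that depends only on the quantities declared fixed, and may change from line to line.

**Theorem 1** *Fix $t\ge2$ and $\alpha,\eta>0$.*

1. *Every corpus satisfies $c_t^*(\boldsymbol w)\ge[C\log(2+N/V)]^{-N}$.*
2. *Fix also a common document length. For every large multiple $N$ of that length there is a corpus with $c_t^*(\boldsymbol w)\le(C/\log N)^N$.*

The logarithm arises because a nearly empty topic can be redirected to a new term by doubling its size, and this can be done about $\log N$ times in one sweep. The PMMH algorithm inherits the effect.

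**Corollary 1** *Fix a prior with $t\in\mathcal T$. On the corpora of Part 2, for any proposal and any $m\ge2$, the PMMH algorithm has a state that it leaves with probability at most $(C/\log N)^N$ per iteration.*

**Proof** Let $(\boldsymbol z,\boldsymbol z')$ minimize $g_t$, and take the state whose run $\boldsymbol z_1,\dots,\boldsymbol z_m$ is $\boldsymbol z,\boldsymbol z',\boldsymbol z,\boldsymbol z',\dots$. By (2.1) and (2.2), $\nu_{T,\boldsymbol z|\boldsymbol w}(t,\boldsymbol z')\ge C^{-N}$. So (1.1) has a value $W\ge C^{-N}/(3g_t(\boldsymbol z,\boldsymbol z'))$. Bound the acceptance probability by the acceptance ratio and use unbiasedness. For a proposal $q$, the probability of a move is then at most $\sum_{t'}\nu_{T|\boldsymbol w}(t')q(t',t)/W\le1/W$. $\square$

From such a state the first move takes longer, on average, than summing over all $t^N$ labellings, however large $m$ is.

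# 3 A Corpus That Simulates an Ising Model

This section has four parts. We state the simulation theorem, collect some tools, construct the corpus, and then analyze it.

## 3.1 Poincaré Constants and the Simulation Theorem

A *weight* is a positive function $\pi$ on a product of $r$ finite sets, each of size at most $t$. Probabilities under $\pi$ refer to its normalization. Two states are *neighbors* if they differ in one coordinate, and $\pi$ is *$P$-smooth* if $\pi(x)\le P\pi(y)$ for all neighbors. Summing over unordered pairs of neighbors, put

$$\mathcal E_\pi(f)=\sum_{\{x,y\}}\min\{\pi(x),\pi(y)\}\,(f(x)-f(y))^2.$$

The *Poincaré constant* $\tau(\pi)$ is the least $\tau\ge1$ such that $\min_c\sum_x\pi(x)(f(x)-c)^2\le\tau\,\mathcal E_\pi(f)$ for all $f$. For a $P$-smooth weight, it equals the relaxation time of the random-scan Gibbs sampler up to a factor $rtP$. By (2.3), $\pi_t$ is $CN^3$-smooth.

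For a symmetric $n\times n$ matrix $J$, the Ising weight is $\mu_J(\xi)=\exp(\xi^\top J\xi)$ on $\{\pm1\}^n$. Let $Z_J$ be its total mass, and let $\|J\|_\infty=\max_b\sum_{b'}|J_{bb'}|$.

**Theorem 2** *Fix rational $\alpha,\eta>0$, a number $K>0$, and a finite set $\mathcal T$ containing $2$ and some other value. Let $t_0=\min(\mathcal T\setminus\{2\})$. Suppose $n$ is large, $J$ is rational with $\|J\|_\infty\le K\log n$, and $\zeta$ is rational with $|\zeta|\le n^2$. Then one can compute in polynomial time a vocabulary and a corpus, with $n\le N\le V\le n^C$, such that:*

1. *$n^{-C}\tau(\mu_J)\le\tau(\pi_2)\le n^C\tau(\mu_J)$, and $\tau(\pi_t)\le n^C$ for all $t\in\mathcal T\setminus\{2\}$.*
2. *$\big|\log[m_{\boldsymbol w}(2)/m_{\boldsymbol w}(t_0)]-\log Z_J+\zeta\big|\le C$.*
3. *$m_{\boldsymbol w}(t)\le e^{-n}m_{\boldsymbol w}(t_0)$ for all $t\in\mathcal T\setminus\{2,t_0\}$.*

The entries of $J$ may have either sign. Below, "polynomial" means at most $n^C$, and $\approx$ means equality up to a factor lying between two positive constants.

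## 3.2 Tools for Removing Variables

Lemma 1 consists of standard arguments, in the forms we need. Part (b) is a decomposition bound (cf. Jerrum et al. 2004), and (c) is Dobrushin's condition. Part (d) is the cut-width bound of Berger et al. (2005), and (e) is a comparison of scans (cf. Gaitonde and Mossel 2024).

**Lemma 1**

*(a) If $\max(\pi'/\pi)\le P\min(\pi'/\pi)$, then $\tau(\pi')\le P\tau(\pi)$.*

*(b) Let $\pi(x,y)$ be $P$-smooth, with $x$-marginal $\bar\pi$. Then $\bar\pi$ is $P$-smooth and*
$$\tau(\bar\pi)\le\tau(\pi)\le7rtP\,\tau(\bar\pi)\max_x\tau(\pi(\cdot\,|\,x)).$$

*(c) Split the coordinates into blocks whose full conditional laws have Poincaré constants at most $\tau_*$. Suppose that changing block $j$ moves the conditional law of block $i$ by at most $C_{ij}$ in total variation, and that $\sum_{i\ne j}C_{ij}\le1-\delta$ for all $j$, where $\delta>0$. Then $\tau(\pi)\le\tau_*/\delta$.*

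*(d) Let $\pi$ be a product of factors, each with maximum at most $P$ times its minimum. Suppose that for each $i$, at most three factors involve both a coordinate $\le i$ and a coordinate $>i$. Then $\tau(\pi)\le rP^6$.*

*(e) If $\pi$ is a $P$-smooth distribution and $g$ is one Gibbs sweep, in any order, then for all $x,y$,*
$$|g^k(x,y)/\pi(y)-1|\le(tP)^r\exp\{-k/(2r^2tP\tau(\pi))\}.$$

The next lemma averages out variables that interact weakly.

**Lemma 2** *Let $\pi(x,y)=\rho(x)\prod_{i=1}^k\nu_i(y_i|x)\,e^{H(x,y)}$, where the $\nu_i$ are distributions on blocks of coordinates. Suppose that changing one block changes $H$ by at most $c$, and that this change varies by at most $c'$ when one other block is changed. If $kc^2\le1$ and $kc'\le1/2$, then*

$$\bar\pi(x)\approx\rho(x)e^{\bar H(x)},\qquad\tau(\pi(\cdot\,|\,x))\le2e\max_i\tau(\nu_i(\cdot\,|\,x)),$$

*where $\bar H(x)$ is the mean of $H$ under $\prod_i\nu_i$.*

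The last lemma replaces each spin by a system with two phases. Such gadgets are familiar from hardness proofs for spin systems (Sly 2010). Here they must also switch phase in polynomial time.

**Lemma 3** *Let $n$ be large, $\|J\|_\infty\le K\log n$ and $\theta=n^{-12K-2}$. Let $\mu$ be a distribution on $\{\pm1\}^r$ that is invariant under a global change of sign, with $r$, $\tau(\mu)$ and the smoothness of $\mu$ polynomial. Let $x$ be an odd function with $|x|\le2$ and $\mu(||x|-1|>\theta)\le\theta$. Put*

$$\pi(y_1,\dots,y_n)=\prod_b\mu(y_b)\,\exp\Big\{\sum_{b,b'}J_{bb'}x(y_b)x(y_{b'})\Big\}.$$

*Then $\pi$ has total mass $\approx2^{-n}Z_J$, and $\tau(\pi)$ and $\tau(\mu_J)$ agree up to polynomial factors.*

## 3.3 Construction of the Corpus

The numerator of (2.1) favors equal labels, so the only source of negative interaction is the denominator, which acts on all tokens alike. We use it to create a uniform negative interaction, and add positive interactions to obtain $J$.

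*Weakening the negative interactions.* Let $Q=n^{\lceil12K\rceil+8}$. Let $\mu$ be the chain of $Q$ spins with weight $\exp(\lceil\log Q\rceil\sum_i\xi_i\xi_{i+1})$, and let $x$ be its average spin. The chain is nonconstant with probability at most $1/Q$, and $\tau(\mu)$ is polynomial by Lemma 1(d). So Lemma 3 applies.

The resulting weight is a known multiple of an Ising weight on $nQ$ spins, whose entries are at least $-K\log n/Q^2\ge-(nQ)^{-7/4}$. We rename $nQ$ as $n$ and absorb the known factors into $\zeta$. We may thus assume that

$$\|J\|_\infty\le2\log n,\qquad J_{bb'}\ge-n^{-7/4}.$$

Let $M=n^A$ for a large integer constant $A$. We write $\tilde O(M^j)$ for a quantity bounded by $M^j(n\log M)^C$, with $C$ independent of $A$. We choose $A\ge344$ so large that each of the finitely many bounds $\tilde O(M^j)$ with $j<0$ below tends to zero.

*Rings.* Let $L$ be the least odd integer with $L\ge15\log_2M$. A *ring* has $M$ new terms and $M$ documents, both indexed cyclically. Document $i$ has $L$ tokens of term $i$ and $L$ tokens of term $i+1$. Write the product of the ring's factors $\phi$ and $\psi_\eta$ as $Z_t^\circ\mu_t^\circ$, where $\mu_t^\circ$ is a distribution.

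By (2.2) and Lemma 1(d), $|\log Z_t^\circ|=O(LM)$ and $\tau(\mu_t^\circ)$ is polynomial. Transfer matrices compute $Z_t^\circ$ in polynomial time. When $t=2$ we identify the labels with spins $\pm1$.

**Lemma 4** *Let $s$ be the total spin of a ring. For large $M$ one can compute in polynomial time a rational $\bar s\in[LM,2LM]$ such that $\mu_2^\circ\big(\big||s|/\bar s-1\big|>M^{-1/4}\big)\le M^{-1/4}$.*

The corpus contains $n$ rings, one for each Ising spin.

*Links.* A *link* from document $d$ to document $d'$ uses new terms $v_0,\dots,v_\ell$. Its two *ends* are a token of $v_0$ appended to $d$ and a token of $v_\ell$ appended to $d'$. Its *interior* consists of the $\ell$ new documents $(v_{i-1},v_i)$.

Consecutive tokens along a link share alternately a term and a document. The factor joining two such tokens, with labels $j$ and $j'$, is proportional to $1+\varrho(t\delta_{jj'}-1)$. Here $\varrho=1/(t\eta+1)$ for a term and $\varrho=1/(t\alpha+1)$ for a document. Multiplying matrices of this form multiplies the values of $\varrho$.

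Let $\varrho_i$ be the product of the first $i$ values. Put $\varepsilon_t=\varrho_{2\ell+1}$ and $\gamma_t=\sum_{i=0}^{2\ell+1}\varrho_i$, so that $1\le\gamma_t\le C$. When the ends have labels $j,j'$, summing the link's factors over its interior gives

$$\omega_t\big[1+\varepsilon_t(t\delta_{jj'}-1)\big],\qquad\omega_t=\Big(1-\frac{1-1/t}{\eta+1}\Big)^{\ell+1}.\tag{3.1}$$

Let $\mathbf e(j)\in\mathbb R^t$ be the $j$th unit vector minus $(1/t,\dots,1/t)$. Given the ends, the mean of $\mathbf e$ at token $i$ of the link is $\varrho_i\mathbf e(j)+\varrho_{2\ell+1-i}\mathbf e(j')+O(\varepsilon_t)$. Hence the sum of $\mathbf e$ over the link has conditional mean

$$\gamma_t\big(\mathbf e(j)+\mathbf e(j')\big)+O(\ell\varepsilon_t).\tag{3.2}$$

Put $u=\varepsilon_2\bar s^2/(2L+2\alpha)^2$, and take the least $\ell$ for which $u\le n^{-2}$. Then $u\approx n^{-2}$, $\ell=O(\log M)$ and $\varepsilon_2\le M^{-2}$. Choose $c_0>0$ such that $3c+1\ge(2c+1)^{1+c_0}$ for $c=\alpha$ and $c=\eta$. Then

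$$\varepsilon_t\le\varepsilon_2^{1+c_0}\le M^{-2-2c_0}\qquad\text{for }t\ge3.\tag{3.3}$$

Round the off-diagonal entries of $J$ toward zero to multiples of $u$, which changes $\xi^\top J\xi$ by at most $1$. Replace the diagonal by nonnegative multiples of $u$ so that all rows have the same sum, lying in $[2\log n,3\log n]$. This adds a known constant of size $O(n\log n)$ to $\xi^\top J\xi$, which we absorb into $\zeta$. Now $\|J\|_\infty\le7\log n$. Define

$$R_0=\lceil n^{-7/4}/u\rceil,\qquad R_{bb'}=R_0+J_{bb'}/u.$$

These are nonnegative integers, and the rows of $R$ have a common sum $R_+\in[n,n^3]$.

For every ordered pair $(d,d')$ of ring documents, including $d=d'$, add $R_{bb'}$ links, where $b$ and $b'$ are the rings of $d$ and $d'$. There are $\Lambda=nM^2R_+$ links, and each ring document receives $U=2MR_+$ ends. So far the corpus has $N_0=\tilde O(M^2)$ tokens.

*The vocabulary.* Put

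$$\kappa=\bar s\Big(1+\frac{\gamma_2U}{2L+2\alpha}\Big),\qquad V=\Big\lceil\frac{\kappa^2}{4\eta uR_0}\Big\rceil,\qquad a=V\eta.$$

Then $\kappa\approx MU$, $M^4\le a=\tilde O(M^4)$, and

$$\kappa^2/(4a)=uR_0\,(1+O(1/a))=O(n^{-7/4}).\tag{3.4}$$

*Singletons.* Finally we add $N-N_0$ one-token documents, each with a new term. Their purpose is to balance the marginal likelihoods. We will choose $N$ between $N_0$ and $N_1=\lceil2\sqrt{a\Lambda(\ell+1)/\eta}\,\rceil=\tilde O(M^3)$, so that $N\le V$.

Let $y=\sum_i\mathbf e(z_i)$, summed over all tokens. Then $1/\psi_a(\text{all tokens})=e^{B_t+h(y)}$, where

$$B_t=\log\frac{\Gamma(a+N)\Gamma(a)^{t-1}}{\Gamma(a+N/t)^t},\qquad h(y)=\sum_j\log\frac{\Gamma(a+N/t)}{\Gamma(a+N/t+y_j)}.$$

On the hyperplane $\sum_jy_j=0$, both $h$ and its gradient vanish at $0$. Since $1/x\le(\log\Gamma)''(x)\le1/(x-1)$, the Hessian of $h$ is $-a^{-1}(I+O(N/a))$. Also $\psi_a=1$ when all labels agree. Therefore

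$$h(y)=-\frac{\|y\|^2}{2a}\big(1+O(N/a)\big),\qquad B_t=\frac{N^2}{2a}\Big(1-\frac1t\Big)+\tilde O(M).\tag{3.5}$$

Define the computable quantity $\Xi_t=B_t+\Lambda\log\omega_t+n\log Z_t^\circ$. With $\vartheta=N^2/(2a\Lambda(\ell+1))$, (3.1) and (3.5) give

$$\Xi_t=\Lambda(\ell+1)f(1-1/t)+\tilde O(M),\qquad f(\chi)=\vartheta\chi+\log\Big(1-\frac{\chi}{\eta+1}\Big).$$

At $N=N_0$ we have $\vartheta=o(1)$, so $f'\le-1/(\eta+1)+o(1)$ on $[0,1]$. At $N=N_1$ we have $\vartheta\ge2/\eta$, so $f'\ge1/\eta$. Hence $\Xi_{t_0}-\Xi_2$ has opposite signs at these two values of $N$, with magnitude at least $M^2$. It changes by $O(N/a)=o(1)$ when $N$ increases by one. We can therefore find $N$ with

$$|\Xi_{t_0}-\Xi_2+n\log2-\zeta|\le1.\tag{3.6}$$

This completes the construction.

## 3.4 Analysis of the Corpus

**Proof of Theorem 2** Fix $t\in\mathcal T$ with $t\ge2$. We remove the variables in stages. Each stage passes to a marginal, up to $\approx$, and the conditional law of the removed variables has a polynomial Poincaré constant. By Lemma 1(a,b), a stage changes the total mass by a constant factor and $\tau$ by a polynomial factor, and it preserves polynomial smoothness.

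*Step 1: the singletons.* Changing one singleton changes the conditional log-odds of another by $O(1/a)$. Since $N/a\to0$, Lemma 1(c) applies.

Write $y=y_0+Y$, where $Y$ is the contribution of the singletons. Summing them out replaces $e^{h(y)}$ by $Ee^{h(y_0+Y)}$, with independent uniform labels. By the Hessian bound,

$$-\|Y\|^2/a\le h(y_0+Y)-h(y_0)-\nabla h(y_0)\cdot Y\le0,\qquad\|\nabla h(y_0)\|=O(N_0/a).$$

Jensen's inequality, Hoeffding's lemma and (3.5) now give

$$\log Ee^{h(y_0+Y)}=-\|y_0\|^2/(2a)+O(N/a+NN_0^2/a^2).$$

The error is $\tilde O(M^{-1})$.

*Step 2: the interiors.* Apply Lemma 2 with $H=-\|y_0\|^2/(2a)$ and one block for each link. The law $\nu_i$ is proportional to the product of the link's factors, and has a polynomial Poincaré constant by Lemma 1(d). We have

$$k=\tilde O(M^2),\qquad c=O(\ell N_0/a)=\tilde O(M^{-2}),\qquad c'=O(\ell^2/a)=\tilde O(M^{-4}).$$

The conditional variance of $y_0$ contributes $\tilde O(M^{-2})$ to $\bar H$. The error term in (3.2) also contributes $\tilde O(M^{-2})$, and so does linearizing the logarithms of the brackets in (3.1). The marginal is therefore

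$$\approx e^{\Xi_t}\prod_b\mu_t^\circ(\text{ring }b)\prod_d\nu_d(\text{ends in }d\mid\text{rings})\;e^{H_1},\tag{3.7}$$

where

$$H_1=\varepsilon_t\sum_{\text{links}}(t\delta_{jj'}-1)-\frac1{2a}\Big\|\sum_bY_b\Big\|^2,\qquad Y_b=\sum_{\text{ring }b}\mathbf e(z_i)+\gamma_t\sum_{\text{ends in }b}\mathbf e(z_i).$$

Here $\nu_d$ continues the Pólya urn of document $d$ for $U$ more draws. In this urn, changing one draw moves the conditional law of another by $1/(U-1+2L+t\alpha)$. So $\tau(\nu_d)\le U$ by Lemma 1(c).

*Step 3: the case $t\ge3$.* By (3.3), the first term of $H_1$ is $\tilde O(M^{-2c_0})$, and we drop it. Treat each ring together with its ends as one block. Without the factor $e^{H_1}$, these $n$ blocks are independent, and each has a polynomial Poincaré constant by Lemma 1(b,c).

We have $\|Y_b\|=O(MU)$, so $\|Y_b\|^2/a=O(n^{-7/4})$ by (3.4). Lemma 2 applies with $c=O(n^{-3/4})$ and $c'=O(n^{-7/4})$. By symmetry $EY_b=0$, so $\bar H=O(n^{-3/4})$. Thus $\tau(\pi_t)$ is polynomial, and

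$$\log[m_{\boldsymbol w}(t)/m_{\boldsymbol w}(1)]=\Xi_t+O(1).\tag{3.8}$$

Both conclusions are trivial for $t=1$.

*Step 4: the case $t=2$.* In terms of spins,

$$H_1=\varepsilon_2\sum_{\text{links}}\sigma\sigma'-\frac{s_1^2}{4a},\qquad s_1=\sum_{\text{rings}}\sigma+\gamma_2\sum_{\text{ends}}\sigma.$$

Apply Lemma 2 to (3.7), with one block for the ends in each document. There are $nM$ blocks. Each has $U=\tilde O(M)$ spins, and two documents share at most $2n^3$ links. Hence $c=\tilde O(M^{-1})$ and $c'=\tilde O(M^{-2})$.

Let $s_d$ be the total spin of the $2L$ ring tokens in document $d$, and let $x_b$ be the total spin of ring $b$ divided by $\bar s$. Each end in $d$ has mean $s_d/(2L+2\alpha)$. So $s_1$ has mean $\kappa\sum_bx_b$, and its variance is $\tilde O(M^3)$. The two ends of a link are independent, except for the $\tilde O(M)$ links with $d=d'$. Using (3.4), we get

$$\bar H_1=u\sum_{b,b'}R_{bb'}x_bx_{b'}-\frac{\kappa^2}{4a}\Big(\sum_bx_b\Big)^2+\tilde O(M^{-1})=\sum_{b,b'}J_{bb'}x_bx_{b'}+\tilde O(M^{-1}).$$

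This holds uniformly over all states of the rings.

The marginal is therefore $\approx e^{\Xi_2}$ times the weight in Lemma 3, with $\mu=\mu_2^\circ$. By Lemma 4, that lemma applies with $K=7$, since $M^{-1/4}\le n^{-86}$. This completes Part 1, and shows that

$$\log[m_{\boldsymbol w}(2)/m_{\boldsymbol w}(1)]=\Xi_2-n\log2+\log Z_J+O(1).$$

Together with (3.6) and (3.8), this gives Part 2.

For Part 3, (3.6) implies $f(1-1/t_0)-f(1/2)=o(1)$. Every remaining $t\in\mathcal T$ exceeds both $2$ and $t_0$, and $f''\le-(\eta+1)^{-2}$. Hence $f(1-1/t)\le f(1-1/t_0)-1/C$, and so $\Xi_t\le\Xi_{t_0}-M^2$. Now use (3.8). $\square$

# 4 Hardness of Estimating the Number of Topics When the Gibbs Samplers Mix Rapidly

We first state the assumption and the result, and then give the proof.

## 4.1 The Assumption and the Result

The symmetric external Diffie–Hellman (SXDH) assumption is widely used in pairing-based cryptography. Two families of distributions indexed by $\lambda$ are *indistinguishable* if every randomized algorithm running in time polynomial in $\lambda$ accepts them with probabilities that differ by $\lambda^{-\omega(1)}$.

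**SXDH** There is a randomized algorithm, running in time polynomial in $\lambda$, that produces a prime $p\ge2^\lambda$, groups $G_1,G_2,G_3$ of order $p$ with generators, and a nondegenerate bilinear map $G_1\times G_2\to G_3$. Elements have unique encodings of a fixed length. Validity of encodings, the group operations and the map are computable in polynomial time. Write $[x]_i$ for $x$ times the generator of $G_i$. For $i=1,2$, given the groups,

$$([x]_i,[r]_i,[xr]_i)\quad\text{and}\quad([x]_i,[r]_i,[xr+s]_i)$$

are indistinguishable, where $x,r$ are uniform in $\mathbb Z_p$ and $s$ is uniform and nonzero.

Let $k(\boldsymbol w)$ be the least $k\geq1$ such that

$$g_t^k(\boldsymbol z,\boldsymbol z')\ge\tfrac12\,\nu^{(t)}_{\boldsymbol z|\boldsymbol w}(\boldsymbol z')\qquad\text{for all }t\in\mathcal T\text{ and all }\boldsymbol z,\boldsymbol z'.$$

This is a Doeblin condition with constant $1/2$. After $jk(\boldsymbol w)$ sweeps from any start, each sampler is within $2^{-j}$ of its target in total variation. No allowance is made for label switching.

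**Theorem 3** *Assume SXDH. Fix rational $\alpha,\eta>0$ and a prior whose finite support $\mathcal T$ contains $2$ and some other value, and let $t_0=\min(\mathcal T\setminus\{2\})$. There are two families $\mathcal W_2$ and $\mathcal W_{t_0}$ of distributions on corpora, samplable in time polynomial in $\lambda$ and with $\lambda\le N\le V\le\lambda^C$, such that for large $\lambda$:*

1. *Every corpus in either support has $k(\boldsymbol w)\le N^C$.*
2. *For $t\in\{2,t_0\}$, every corpus in the support of $\mathcal W_t$ has $\nu_{T|\boldsymbol w}(t)\ge1-C2^{-\lambda/2}$.*
3. *The two families are indistinguishable.*

**Corollary 2** *Under the conditions of Theorem 3, no randomized algorithm with running time polynomial in $N$, $V$ and $k(\boldsymbol w)$ has, on every corpus, an output distribution within total variation distance $1/3$ of $\nu_{T|\boldsymbol w}$. This remains true if the algorithm may request exact independent draws from every $\nu^{(t)}_{\boldsymbol z|\boldsymbol w}$, $t\in\mathcal T$.*

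**Proof** On $\mathcal W_t$ such an algorithm would run in polynomial time and return $t$ with probability at least $2/3-o(1)$, contradicting Part 3. By Part 1, each exact draw can be simulated in polynomial time with error $O(2^{-\lambda})$. $\square$

The corollary covers the PMMH algorithm with polynomially many inner and outer iterations. It also covers every polynomial-time implementation of the harmonic mean estimator (Newton and Raftery 1994), the method of Chib (1995), and reversible jump algorithms (Green 1995).

## 4.2 Construction of the Hard Corpora

We start from a set whose elements are easy to recognize and to generate, but whose size is hidden. The argument is the subspace-hiding argument for dual bases (see Chen et al. 2012).

Let $a_1,a_2,a_3$ be a uniformly random basis of $\mathbb Z_p^3$, with dual basis $a_1^*,a_2^*,a_3^*$, and let $r,r'$ be uniform in $\mathbb Z_p$. An *instance* consists of the groups and the four vectors

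$$[a_1]_1,\quad[ra_1+sa_2]_1,\quad[a_3^*]_2,\quad[r'a_3^*+s'a_2^*]_2.$$

In *type 1*, $s=0$ and $s'$ is uniform and nonzero. In *type 2*, $s'=0$ and $s$ is uniform and nonzero. Let $S\subset G_1^3$ be the subgroup generated by the first two vectors.

**Lemma 5** *An instance of type $i$ has $|S|=p^i$, and membership in $S$ can be tested in polynomial time without knowing the type. Under SXDH the two types are indistinguishable.*

**Proof** The size is clear. In both types $S$ is exactly the set of vectors orthogonal to the last two vectors, and the bilinear map tests orthogonality.

Given a triple $([x]_1,[r]_1,[xr+s]_1)$, choose a basis and $r'$, and form

$$[a_1+xa_2]_1,\quad[ra_1+(xr+s)a_2]_1,\quad[a_3^*]_2,\quad[r'a_3^*]_2.$$

The basis $(a_1+xa_2,a_2,a_3)$ is uniform and has third dual vector $a_3^*$. So type 2 is indistinguishable from the case $s=s'=0$. The same argument in $G_2$, using $a_3^*+xa_2^*$, applies to type 1. $\square$

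The following auxiliary lemma supplies the input for Theorem 2. Its proof combines coupled copies of a system, as in Suzuki (1976), with the encoding of circuits by spin systems, as in Bogdanov et al. (2008).

**Lemma 6** *From an instance one can compute in polynomial time a rational symmetric $n\times n$ matrix $J$, with $n\ge\log_2p$, and a rational $\zeta_0=O(n\log n)$, such that*

$$\|J\|_\infty\le C\log n,\qquad\tau(\mu_J)\le n^C,\qquad\log Z_J=\zeta_0+\log|S|+O(1).$$

**Proof of Theorem 3** Apply Lemma 6 to an instance, and then Theorem 2 with $\zeta=\zeta_0+\lceil\frac32\log p\rceil$. Let $\mathcal W_{t_0}$ and $\mathcal W_2$ be the laws of the corpus for types 1 and 2, respectively. Part 1 follows from Part 1 of Theorem 2 and Lemma 1(e).

We have $m_{\boldsymbol w}(2)/m_{\boldsymbol w}(t_0)\approx|S|p^{-3/2}$, which is $p^{-1/2}$ for type 1 and $p^{1/2}$ for type 2. With Part 3 of Theorem 2, this gives Part 2. The corpus is computed from the instance in polynomial time, so Part 3 follows from Lemma 5. $\square$

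# 5 Discussion

Some computational assumption is necessary in Theorem 3. Its two families are efficiently samplable, have disjoint supports and are indistinguishable, and the existence of such a pair implies the existence of one-way functions (Goldreich 1990). SXDH concerns classical computation, so the theorem says nothing about quantum algorithms. Theorems 1 and 2 are unconditional.

Our corpora are not typical draws from the model, most of their vocabulary is unused, and the exponent in the mixing bound is large. The results therefore do not contradict the good empirical performance reported by Chen and Doss (2019). They show that, under SXDH, a proof of efficiency needs some hypothesis on the corpus beyond polynomial mixing of the samplers. We do not know whether the hardness persists when $2\notin\mathcal T$, when every term occurs, or when the samplers mix in $O(\log N)$ sweeps.

# Appendix

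**Proof of Theorem 1**

*Proof of Part 1* Fix $\boldsymbol z,\boldsymbol z'$. When token $i$ is visited, earlier tokens carry their labels from $\boldsymbol z'$ and later tokens carry theirs from $\boldsymbol z$. Let $a_{ij}$ and $b_{ij}$ be the two fractions in (2.3) at that moment, and let $v_i$ be the term of token $i$. Since $a_{ij}\le1$,

$$g_t(\boldsymbol z,\boldsymbol z')\ge\prod_i\frac{a_{iz_i'}b_{iz_i'}}{\sum_jb_{ij}}.$$

Let $N_v$ be the number of tokens of term $v$, and put $f_v=N_v/(N+V\eta)$. If $k_1+\dots+k_t=k$, then $\prod_j(c)_{k_j}\ge(\min\{c,1\}k/(et))^k$. Counting only earlier tokens in the numerators of (2.3), we obtain

$$\prod_ia_{iz_i'}\ge C^{-N},\qquad\prod_ib_{iz_i'}\ge C^{-N}\prod_if_{v_i}.$$

The inequality of arithmetic and geometric means now gives

$$g_t(\boldsymbol z,\boldsymbol z')^{-1/N}\le\frac CN\sum_j\sum_i\frac{b_{ij}}{f_{v_i}}\le C\,\frac{N+V\eta}{N}\sum_j\sum_{v:N_v>0}\ \max_{i:v_i=v}b_{ij}.\tag{A.1}$$

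Split the counts into contributions from earlier ($<$) and later ($>$) tokens. Then

$$b_{ij}\le\frac{m_{jv}^<}{m_j^<+V\eta}+\frac{m_{jv}^>}{m_j^>+V\eta}+\frac1V.$$

List in order the tokens to which $\boldsymbol z'$ gives label $j$. For every $i$, the first fraction is at most the sum of $1/(k+V\eta)$ over the positions $k$ at which term $v$ occurs in this list. Its maxima over $i$ therefore sum over $v$ to at most $\log(1+y)$, where $y=N/(V\eta)$. The same holds for the second fraction, using $\boldsymbol z$ in reverse order. So (A.1) is at most

$$Ct\,(1+1/y)\big[2\log(1+y)+\min\{N/V,1\}\big]\le Ct\,\big[2\log(1+y)+3+\eta\big].$$

This proves Part 1.

*Proof of Part 2* Let $V=\lfloor\frac12\log_2N\rfloor$. Divide the tokens into $V$ consecutive runs whose lengths differ by at most one, and give term $v$ to run $v$. Let $\boldsymbol z$ give every token label 1. Let $\boldsymbol z'$ give label 2 to the first $2^v$ tokens of run $v$, for each $v$, and label 1 to the rest.

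Consider a token of run $v$ that is to receive label 1, where $2^v\ge V\eta$. At its visit $m_{2v}=2^v$ and $m_2<2^{v+1}\le2\sqrt N$. Hence $b_{i2}\ge1/3$ and $b_{i1}\le2/V$. Since document lengths are fixed, $a_{i1}/a_{i2}\le C$. So the token receives label 1 with probability at most $C/V$.

All but $O(N\log V/V)$ tokens are of this kind. Therefore $\log g_t(\boldsymbol z,\boldsymbol z')\le-N\log V+O(N)$. $\square$

**Proof of Lemma 1**

We normalize $\pi$ to have mass one.

(a) Compare both sides of the defining inequality term by term.

(b) Smoothness passes to sums. If $f$ depends only on $x$, then $\mathcal E_\pi(f)\le\mathcal E_{\bar\pi}(f)$, which gives the first inequality.

For general $f$, let $\bar f(x)=E(f|x)$ and $W=E\operatorname{Var}(f|x)$. Then $W\le\max_x\tau(\pi(\cdot|x))\,\mathcal E_\pi(f)$. For neighbors $x,x'$, the numbers $\min\{\pi(x,y),\pi(x',y)\}$ sum over $y$ to at least $\bar\pi(x)/P$. Use them as coefficients to sum the inequality

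$$(\bar f(x)-\bar f(x'))^2\le3\big[(\bar f(x)-f(x,y))^2+(f(x,y)-f(x',y))^2+(f(x',y)-\bar f(x'))^2\big].$$

Each $x$ has at most $rt$ neighbors, so $\mathcal E_{\bar\pi}(\bar f)\le3P(rtW+\mathcal E_\pi(f))$. Now use $\operatorname{Var}f=W+\operatorname{Var}\bar f$.

(c) Consider the chain that resamples one of the $k$ blocks, chosen uniformly. Two states differing in one block can be coupled so that after one step they differ in at most $1-\delta/k$ blocks on average. Path coupling extends this contraction to all pairs, and a contraction by $1-\delta/k$ implies a spectral gap of at least $\delta/k$ (Levin and Peres 2017, Theorems 14.6 and 13.1). Hence

$$\delta\operatorname{Var}f\le\sum_iE\operatorname{Var}(f\mid\text{all blocks but }i)\le\tau_*\mathcal E_\pi(f).$$

(d) Join $x$ to $y$ through the states $z_i=(y_{\le i},x_{>i})$, and put $z_i'=(x_{\le i},y_{>i})$. Then $\pi(x)\pi(y)\le P^6\pi(z_i)\pi(z_i')$, and $(i,z_i,z_i')$ determines $(x,y)$. So the pairs using a given directed edge have total mass at most $P^6$ times the mass of either endpoint. Apply the Cauchy–Schwarz inequality along these paths.

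(e) Let $\Pi_i$ be the $i$th update, which is an orthogonal projection in $L^2(\pi)$. For $f$ of mean zero put $f_0=f$ and $f_i=\Pi_if_{i-1}$, and let

$$\Delta=\|f\|^2-\|f_r\|^2=\sum_i\|f_i-f_{i-1}\|^2.$$

Since $f_i$ lies in the range of $\Pi_i$, we have $\|f-\Pi_if\|^2\le\|f-f_i\|^2\le r\Delta$. Smoothness gives $\sum_i\|f-\Pi_if\|^2\ge\mathcal E_\pi(f)/(tP)$. Thus $\Delta\ge\|f\|^2/(r^2tP\tau(\pi))$, whatever the order of the updates.

Finally, $|g^k(x,y)/\pi(y)-1|$ is at most the norm of $g^k$ on functions of mean zero, divided by $\min\pi$. The claim follows because $\min\pi\ge(tP)^{-r}$. $\square$

**Proof of Lemma 2**

Under $\prod_i\nu_i$ we have $1\le Ee^{H-\bar H}\le e^{kc^2/8}$, by Jensen's inequality and the bounded differences inequality (McDiarmid 1989). This gives the marginal.

The full conditional of block $i$ is $\nu_i$ tilted by a function of oscillation at most $c\le1$. Changing another block tilts it further by a function of oscillation at most $c'$, which moves it by at most $c'$ in total variation. Apply Lemma 1(a,c). $\square$

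**Proof of Lemma 3**

Extend $\pi$ by conditionally independent spins $\xi_b$, with probabilities

$$q(\xi_b|y_b)=\tfrac12+(\tfrac12-\theta)\,\xi_b\operatorname{sgn}x(y_b).$$

The extended weight is polynomially smooth. By Lemma 1(b,c), its Poincaré constant agrees with $\tau(\pi)$ up to polynomial factors.

By symmetry, $\nu_\xi(y)=2\mu(y)q(\xi|y)$ is a distribution for $\xi=\pm1$. The extended weight is $2^{-n}\prod_b\nu_{\xi_b}(y_b)\,\Phi(\mathbf x)$, where $\mathbf x=(x(y_b))_b$ and $\Phi(\mathbf x)=\exp(\mathbf x^\top J\mathbf x)$. Under $\nu_\xi$ we have $|x-\xi|\le\theta$ outside an event of probability $4\theta$, so $E|x-\xi|\le13\theta$.

On $[-2,2]^n$ the partial derivatives of $\log\Phi$ are bounded by $4K\log n$. Let $\mathbf x^b$ be $\mathbf x$ with coordinate $b$ replaced by $\xi_b$. For all values of the other coordinates,

$$E_{\nu_{\xi_b}}\big|\Phi(\mathbf x)/\Phi(\mathbf x^b)-1\big|\le n^{12K}\cdot4K\log n\cdot13\theta\le\frac1{10n}.\tag{A.2}$$

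Summing out one $y_b$ at a time shows that the marginal of $\xi$ is $\approx2^{-n}\mu_J$. This gives the total mass.

By (A.2), every full conditional of $y_b$ is within $1/(9n)$ of $\nu_{\xi_b}$ in total variation. So, given $\xi$, Lemma 1(c) applies with $\delta=7/9$. Each full conditional is within a polynomial factor of $\mu$, and hence has a polynomial Poincaré constant. Lemma 1(a,b) completes the proof. $\square$

**Proof of Lemma 4**

A ring is a cycle of $2M$ cells of $L$ tokens, in which consecutive cells share alternately a document and a term. Describe a cell by its number $k$ of minus spins. For $c\in\{\alpha,\eta\}$, consider the matrix with entries

$$\sqrt{\tbinom Lk\tbinom L{k'}}\ \frac{(c)_{k+k'}(c)_{2L-k-k'}}{(c)_{2L}},\qquad0\le k,k'\le L.$$

Call these two matrices $A$ and $B$. They are positive semidefinite, since the fraction is proportional to $E[X^{k+k'}(1-X)^{2L-k-k'}]$ with $X\sim\mathrm{Beta}(c,c)$. The joint law of the cell counts is proportional to the terms of $\operatorname{tr}(AB)^M$.

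We have $(c)_j\approx j!(j+1)^{c-1}$ and $\binom Lk\binom L{k'}\le\binom{2L}{k+k'}$. So for $1\le j\le L$, the entries with $k+k'\in\{j,2L-j\}$ sum to at most

$$C(j+1)^c\tbinom{2L}j^{-1/2}\le C(j+1)^c(2L/j)^{-j/2}.$$

By dominated convergence, $A$ and $B$ are within $o(1)$ in norm of the projection onto the coordinates $0$ and $L$. Moreover, the entries with $k$ and $k'$ on opposite sides of $L/2$ sum to at most $2^{-L/5}\le M^{-3}$.

Deleting these entries gives block diagonal, positive semidefinite matrices $A'$ and $B'$. The eigenvalues of $AB$ are those of $B^{1/2}AB^{1/2}$, and also those of $A^{1/2}BA^{1/2}$. Two applications of Weyl's inequality show that the ordered eigenvalues of $AB$ and $A'B'$ differ by $O(M^{-3})$. The largest tends to $1$, so

$$\operatorname{tr}(AB)^M/\operatorname{tr}(A'B')^M=1+O(LM^{-2}).$$

Thus all cells have the same majority spin, except with probability $O(LM^{-2})$.

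Condition on all majorities being positive, and let $A_+,B_+$ be the corresponding blocks. Let $\tilde A$ be $A_+$ with entry $(k,k')$ multiplied by $1-(k+k')/L$, the average spin of the document. Put

$$G=B_+^{1/2}A_+B_+^{1/2},\qquad\tilde G=B_+^{1/2}\tilde AB_+^{1/2},$$

and divide both by the top eigenvalue of $G$. Both are within $o(1)$ of the projection onto coordinate $0$. If $v$ is the top unit eigenvector of $G$, then $\|G^i-vv^\top\|\le2^{-i}$ for $i\ge0$, and $g:=v^\top\tilde Gv\to1$.

Let $X_i$ be the average spin of document $i$. Then $EX_i=\operatorname{tr}(\tilde GG^{M-1})/\operatorname{tr}G^M=g+O(L2^{-M})$. For documents at cyclic distance $d\ge1$,

$$EX_iX_j=\frac{\operatorname{tr}(\tilde GG^{d-1}\tilde GG^{M-d-1})}{\operatorname{tr}G^M}=g^2+O(L2^{-d}).$$

Let $\bar s$ be the conditional mean of $s=2L\sum_iX_i$. It is rational, lies in $[LM,2LM]$, and is computable by transfer matrices. The conditional variance of $s/\bar s$ is $O(L/M)$. By Chebyshev's inequality and symmetry, the probability in the lemma is $O(LM^{-1/2})$. $\square$

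**Proof of Lemma 6**

In this proof "polynomial" means polynomial in $\lambda$. We identify bits with spins and write $d$ for Hamming distance.

*Step 1: a well-connected subset of a cube.* Let $h_1,\dots,h_r$ be the multiples of the two generators of $S$ by $2^i$, for $0\le i<\lceil\log_2p\rceil$. Every $y\in S$ is the sum of a subset of them. By telescoping and translation invariance,

$$\sum_{x\in S}(f(x+y)-f(x))^2\le r\sum_j\sum_{x\in S}(f(x+h_j)-f(x))^2.\tag{A.3}$$

Let elements of $G_1^3$ have $b$ bits. Consider strings made of two $b$-bit registers and a control field in which exactly one bit is set. Represent $x\in S$ by $(x,\text{blank},\text{idle})$.

For each $x$ and $j$, join the representation of $x$ to that of $x+h_j$ by a path of $3b$ steps. The path writes $x+h_j$ into the second register, copies it into the first, and clears the second, one position per step. After $i$ steps, with $0<i<3b$, the control field records $(j,i)$. Each step flips at most three bits.

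Let $\mathcal A_0$ be the set of all strings on these paths. The control field identifies a register that holds $x$ or $x+h_j$ in full. So membership in $\mathcal A_0$ is decidable in polynomial time, and $|\mathcal A_0|=(1+r(3b-1))|S|$.

To obtain symmetry under a change of sign, let

$$\mathcal A=\{(x',x''):x'x''\in\mathcal A_0\}\subset\{\pm1\}^k,$$

where the product is coordinatewise. Then $|\mathcal A|=2^{k/2}|\mathcal A_0|$. Averaging (A.3) over $y$, and applying Cauchy–Schwarz along the paths, gives a polynomial Poincaré inequality on $\mathcal A_0$. The set $\mathcal A$ is the product of $\mathcal A_0$ with a cube whose moves flip two bits. By tensorization of variance,

$$\min_c\sum_{x\in\mathcal A}(f(x)-c)^2\le k^C\sum_{x,y\in\mathcal A:\ d(x,y)\le3}(f(x)-f(y))^2.\tag{A.4}$$

Put $F=0$ on $\mathcal A$. Off $\mathcal A$, let $F(x',x'')$ be the distance from $x'x''$ to the representation of $0\in S$. Then $F$ is even, at most $k$, and computable in polynomial time. Every point outside $\mathcal A$ has a neighbor with a smaller value of $F$.

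*Step 2: layers.* Let $X=(x^1,\dots,x^{k^2})$ be a sequence of points of $\{\pm1\}^k$, which we call layers. With $\theta=\lceil6\log k\rceil$, put

$$\rho(X)=\exp\Big\{-\theta\sum_ld(x^l,x^{l+1})-\frac1k\sum_lF(x^l)\Big\}.$$

Let $\mathcal G$ be the set of constant sequences with value in $\mathcal A$. These have weight one. For each $X\notin\mathcal G$ we define a path of single flips to a state $X^*$.

If $X$ is constant, choose a bit whose flip lowers $F$, and flip it in each layer in turn. The weight stays at least $e^{-\theta}\rho(X)$ and ends at least $e^k\rho(X)$.

If $X$ is not constant, suppose that $F(x^1)\le F(x^{k^2})$; the other case is the mirror image. As long as the last two layers agree, shift the sequence by dropping the last layer and duplicating the first. A shift does not lower the weight. We carry it out by overwriting layer $l$ with layer $l-1$, bit by bit, for $l=k^2-1,\dots,2$. The intermediate states have the form

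$$(x^1,\dots,x^{l-1},y,x^l,\dots,x^{k^2-1}),$$

with $y$ on a shortest path between $x^{l-1}$ and $x^l$. They have weight at least $\rho(X)/e$, and together with $l$ they determine the state before the shift. After fewer than $k^2$ shifts the last two layers differ. We then flip one bit of the last layer toward the preceding layer, which gains a factor of at least $e^{\theta-1}$.

In both cases the path has length $O(k^5)$, its weights are at least $e^{-\theta}\rho(X)$, and $\rho(X^*)\ge k^6\rho(X)/e$. A state on the path determines $X$ once we know the following. In the first case we need the bit and the current layer. In the second we need the direction, the number of shifts, and the current layer or the final bit. So each state lies on $O(k^4)$ paths. For large $k$ and every function $D\ge0$, it follows that

$$\sum_{X\notin\mathcal G}\rho(X)D(X^*)\le\frac14\sum_X\rho(X)D(X).\tag{A.5}$$

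Taking $D=1$ shows that $\rho$ has total mass between $|\mathcal A|$ and $\frac43|\mathcal A|$.

Now take $D=(f-c)^2$ and use $D(X)\le2D(X^*)+2(f(X)-f(X^*))^2$. By (A.5) and Cauchy–Schwarz along the paths,

$$\sum_X\rho(X)D(X)\le2\sum_{X\in\mathcal G}D(X)+k^C\mathcal E_\rho(f).$$

Bound the first sum on the right by (A.4). For each pair $x,y$ appearing there, join the two constant sequences by changing the layers in turn. This path has at most $3k^2$ steps, and its weights are at least $e^{-3\theta-1}$. A state lies on $O(k^6)$ such paths, because both $x$ and $y$ are within distance three of its first layer. Hence $\tau(\rho)\le k^C$.

*Step 3: pair interactions.* Call a spin *true* if it equals $x_1$. Since $F$ is even, there is a NAND circuit of polynomial size that reads the truth values of $x$ and has $k$ outputs, exactly $F(x)$ of which are true. We may assume that it has bounded fan-out.

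For gate $j$, with input spins $a$ and $a'$, introduce five spins in the following order, with the rules

$$c_j=c_{j-1},\qquad c_j'=c_{j-1}',$$

$$u_j=\mathrm{maj}(c_j,c_j',-a),\qquad u_j'=\mathrm{maj}(c_j,c_j',-a'),\qquad o_j=\mathrm{maj}(u_j,u_j',c_j).$$

Here $c_0=x_1$, $c_0'=-x_1$, and $o_j$ is the output of the gate. When all rules hold, these spins evaluate the circuit. A copying rule is a majority of three equal arguments. To the rule $\sigma=\mathrm{maj}(a,b,c)$ we attach the penalty

$$\big((a+b+c-2\sigma)^2-1\big)/8,$$

which is $0$ if the rule holds and is $1$ or $3$ otherwise.

Let $y\in\{\pm1\}^q$ list the new spins in order, and let $Q(x,y)$ be the total penalty. Let $O(y)$ be the sum of $(1+o_jc_j)/2$ over the $k$ output gates. With $\theta'=\lceil\log(k^2q)\rceil$, replace each factor $e^{-F(x^l)/k}$ of $\rho$ by

$$\exp\{-\theta'Q(x^l,y^l)-O(y^l)/k\},\tag{A.6}$$

using separate spins $y^l$ for each layer.

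The resulting weight has $n=k^2(k+q)$ spins. Its logarithm contains only constants and products of two spins. Each spin occurs in boundedly many products, with rational coefficients of size $O(\log n)$. So the weight equals $e^{-\zeta_1}\mu_J$, with $\|J\|_\infty=O(\log n)$ and a known $\zeta_1=O(n\log n)$. In particular it is polynomially smooth.

Summing from the last spin to the first gives $\sum_ye^{-\theta'Q}\le(1+e^{-\theta'})^q\le1+2/k^2$. The correct evaluation contributes $1$ to this sum. Hence (A.6) sums over $y^l$ to $e^{-F(x^l)/k}(1+O(k^{-2}))$, and the marginal weight of the layers is $\approx\rho$. Thus $\log Z_J=\zeta_1+\log|\mathcal A|+O(1)$. Since $|\mathcal A|/|S|$ is known, this gives $\zeta_0$.

By Lemma 1(a,b,c), it remains to show that the weight $e^{-\theta'Q(x,\cdot)}$ has a polynomial Poincaré constant for each $x$. Let $y^{(i)}$ be $y$ with every spin after the $i$th set to $+1$, and let $Q_i(y)$ be the penalty of the first $i$ rules. When $c_j=c_j'=+1$, the three majority rules of gate $j$ are satisfied by the value $+1$, whatever the gate's inputs. So $y^{(i)}$ violates at most seven rules after the $i$th. Therefore both $y^{(i)}$ and $y^{(i-1)}$ have penalty at most $Q_i(y)+21$.

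Join $y$ to the all-plus state through $y^{(q)},y^{(q-1)},\dots,y^{(0)}$. An edge of this path determines $i$ and the first $i$ spins of $y$. The states with these first $i$ spins have total weight at most $2e^{-\theta'Q_i(y)}$. Cauchy–Schwarz now bounds the Poincaré constant by $2qe^{21\theta'}$, which is polynomial. $\square$

# References

Aaronson, S., Kothari, R., Kretschmer, W. and Thaler, J. (2020). Quantum lower bounds for approximate counting via Laurent polynomials. In *Computational Complexity Conference*. arXiv:1904.08914.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *The Annals of Statistics* **37** 697–725.

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: Going beyond SVD. In *Foundations of Computer Science*. arXiv:1204.1956.

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields* **131** 311–340.

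Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* **3** 993–1022.

Bogdanov, A., Mossel, E. and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. In *APPROX–RANDOM*.

Chen, J., Lim, H. W., Ling, S., Wang, H. and Wee, H. (2012). Shorter IBE and signatures via asymmetric pairings. In *Pairing-Based Cryptography*.

Chen, Z. and Doss, H. (2019). Inference for the number of topics in the latent Dirichlet allocation model via Bayesian mixture modeling. *Journal of Computational and Graphical Statistics* **28** 567–585.

Chib, S. (1995). Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association* **90** 1313–1321.

De las Cuevas, G. and Cubitt, T. S. (2016). Simple universal models capture all classical spin physics. *Science* **351** 1180–1183.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. Preprint.

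Goldreich, O. (1990). A note on computational indistinguishability. *Information Processing Letters* **34** 277–281.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82** 711–732.

Griffiths, T. L. and Steyvers, M. (2004). Finding scientific topics. *Proceedings of the National Academy of Sciences* **101** 5228–5235.

Jerrum, M., Son, J.-B., Tetali, P. and Vigoda, E. (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *The Annals of Applied Probability* **14** 1741–1765.

Jerrum, M., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43** 169–188.

Jonasson, J. (2017a). Fast mixing for latent Dirichlet allocation. arXiv:1701.02960.

Jonasson, J. (2017b). Slow mixing for latent Dirichlet allocation. *Statistics & Probability Letters* **129** 96–100.

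Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Newton, M. and Raftery, A. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society*, Series B **56** 3–48.

Sly, A. (2010). Computational transition at the uniqueness threshold. In *Foundations of Computer Science*.

Sontag, D. and Roy, D. M. (2011). Complexity of inference in latent Dirichlet allocation. In *Advances in Neural Information Processing Systems 24*.

Suzuki, M. (1976). Relationship between $d$-dimensional quantal spin systems and $(d+1)$-dimensional Ising systems. *Progress of Theoretical Physics* **56** 1454–1469.
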